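\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\Vmv}{V^{\mathrm{mv}}}
\newcommand{\be}{\bar\varepsilon}

\begin{document}
\title{A sharp bound on the gap between monotone and classical mean-variance control in incomplete Brownian markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the robust control problem with monotone mean-variance cost for a scalar linear state equation in a Brownian filtration. The interest rate coefficient is a BMO process, the other coefficients are bounded, and the control acts nondegenerately on the noise. Chen, Hua and Luo showed that the mean-variance control solves this problem in the complete, unconstrained case. We allow incompleteness and any closed convex constraint containing the origin. A linear backward stochastic differential equation (BSDE) defines the unhedgeable risk $\varepsilon$ of a zero-coupon bond, and Riccati BSDEs define a dispersion constant $K\ge1$. We prove that the mean-variance control solves the robust problem up to an error $O(\varepsilon^q)$ for every $q<2K/(K-1)$. For each $K>1$ there are markets in which this bound fails at $q=2K/(K-1)$. The two optimal values agree for every real initial state if and only if $\varepsilon=0$. As an application we find the sharp worst-case order of the gap for cone-constrained portfolio selection with a small random perturbation of a deterministic interest rate.
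\end{abstract}
\textbf{MSC-classification}: 93E20, 91G10, 60H30, 60G44.

\section{Introduction}

The mean-variance (MV) criterion of Markowitz \cite{Mar} may rank a smaller payoff above a larger one. Maccheroni et al.\ \cite{MMRT} removed this defect by passing to its monotone hull, the monotone mean-variance (MMV) criterion, whose maximization is a robust control problem. For continuous prices and a deterministic interest rate, the two criteria select the same portfolio. This was shown by Trybu{\l}a and Zawisza \cite{TZ} in a factor model and by Strub and Li \cite{SL} in general. It remains true under trading constraints, by Shen and Zou \cite{SZ}, Hu, Shi and Xu \cite{HSX}, and Du and Strub \cite{DS}. For prices with jumps, see \v{C}ern\'y \cite{Ce} and \v{C}ern\'y, Ruf and Schweizer \cite{CRS}, who also work with a risk-free asset.

Less is known for a random interest rate. A diffusion model is treated in \cite{TZ2}. The general question is raised in \cite{HSX}, and Shi and Xu \cite{SX} point out that under cone constraints a random rate destroys the homogeneity on which the known solutions rest. Chen, Hua and Luo \cite[Theorems 3.3 and 4.1]{CHL} settled the complete, unconstrained case for a possibly unbounded rate. They constructed an optimal pair from two BSDEs and showed that the MMV and MV solutions coincide.

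Here we remove both completeness and the absence of constraints from their theorem, under the same integrability assumptions. Let $V$ and $\Vmv$ be the MMV and MV values for initial state $x$ and risk aversion $\theta$. Let $\varepsilon$ be the BMO norm of the part of a zero-coupon bond that cannot be hedged in the unconstrained directions. Theorem \ref{main} states that
\begin{equation}\label{intro}
0\le V-\Vmv\le\frac N\theta\big[(1+\theta|x|)\,\varepsilon\big]^q\qquad\text{for }2<q<\frac{2K}{K-1}.
\end{equation}
The constant $K$ is always finite, and it measures the randomness of the solutions of the Riccati equations. The MV control belongs to a saddle point up to the same error. We have $\varepsilon=0$ in the setting of \cite{CHL} and in that of \cite{HSX}, and we recover both explicit solutions. The error term cannot be dropped: saddle points exist for all $x$ only if $\varepsilon=0$ (Theorem \ref{equiv}). Moreover, for every $K>1$ the bound \eqref{intro} is false at $q=2K/(K-1)$ (Theorem \ref{sharp}). We do not obtain a closed form for an exact MMV optimizer when $\varepsilon>0$, and we do not treat jumps.

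The proof does not need a formula for the constrained MV control. It estimates the probability that the optimal state comes close to its target. This is a quantitative form of the positivity arguments of Delbaen and Schachermayer \cite{DSch} and of \cite{SL,DS}. We borrow two tools from analysis. The upper bound uses Burkholder's function \cite{Bu} with a negative degree of homogeneity. Such functions, and the exponent $2K/(K-1)$, are familiar from quasiconformal mappings \cite{As,AIPS,AIPS2}. The lower bound adapts Faraco's staircase laminates \cite{Fa}; see \cite{BSV} for the link between the two tools.

Section \ref{s2} formulates the problem. Section \ref{s3} solves the BSDEs and proves the main theorem. Section \ref{s4} determines when the two problems agree and gives the MV control for linear constraints. Section \ref{s5} treats portfolio selection and proves sharpness.

\section{Formulation of the problem}\label{s2}

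Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$. All coefficients and controls are predictable, and a prime denotes transposition. For a stopping time $\iota\le T$ we write $\E_\iota=\E[\,\cdot\,|\mathcal F_\iota]$, $\|Y\|_\iota=(\E_\iota Y^2)^{1/2}$ and $\|Y\|=\|Y\|_0$. The space $\mathcal S^2$ consists of the continuous adapted processes with square-integrable supremum. The space $\mathcal H^2$ consists of the processes with $\E\int_0^T|\varphi|^2dt<\infty$, and $\BMO$ of those with
\[
\|\varphi\|_{\BMO}^2:=\sup_\iota\Big\|\E_\iota\int_\iota^T|\varphi|^2dt\Big\|_\infty<\infty .
\]
We use the following inequalities, from \cite[Theorem 2.2]{Ka} and \cite[Lemma 1.6]{DT} respectively:
\begin{align}
\E_\iota\exp\Big(\int_\iota^T|\varphi|^2dt\Big)&\le\big(1-\|\varphi\|_{\BMO}^2\big)^{-1}\quad\text{if }\|\varphi\|_{\BMO}<1,\label{JN}\\
\Big\|\int_\iota^T|\varphi||\phi|\,dt\Big\|_\iota^2&\le8\|\varphi\|_{\BMO}^2\,\E_\iota\int_\iota^T|\phi|^2dt.\label{Fef}
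\end{align}
By \eqref{JN} and Young's inequality, $\E_\iota\exp(k\int_\iota^T|\varphi|dt)$ is bounded in terms of $k$, $T$ and $\|\varphi\|_{\BMO}$, for all $k>0$ and $\varphi\in\BMO$.

The state equation is
\begin{equation}\label{state}
dX_t=(A_tX_t+u_t'B_t)dt+(X_tC_t'+u_t'D_t)dW_t,\qquad X_0=x\in\R,
\end{equation}
and the admissible controls form the set $\Pi=\{u\in\mathcal H^2:u\in\Gamma\text{ a.e.}\}$.

\medskip\noindent\textbf{Assumption (A).} $A\in\BMO$ is scalar. The processes $B,C,D$ are bounded, with values in $\R^m,\R^n,\R^{m\times n}$, and $DD'\ge\delta I_m$ for some $\delta>0$. The set $\Gamma\subset\R^m$ is closed and convex, and $0\in\Gamma$.
\medskip

This assumption is in force throughout. The setting of \cite{CHL} is $m=n$, $\Gamma=\R^n$. The letter $N$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $T$, $\delta$, $\|A\|_{\BMO}$ and the bounds of $B,C,D$.

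Let $\mathcal A$ be the set of $\eta$ for which $\Lambda^\eta=\mathcal E(\int\eta'dW)$ is a square-integrable martingale. By martingale representation, the variables $\Lambda_T^\eta$ are exactly the strictly positive elements of $L^2(\mathcal F_T)$ with mean one. For $\theta>0$ put
\[
J(\eta,u)=\E\Big[\Lambda_T^\eta\Big(X_T^u+\frac{\Lambda_T^\eta-1}{2\theta}\Big)\Big],\qquad
\mathcal U(u)=\E X_T^u-\frac\theta2\operatorname{Var}X_T^u .
\]
The values of the robust problem and of the MV problem are
\[
V=\sup_{u\in\Pi}\inf_{\eta\in\mathcal A}J(\eta,u),\qquad\Vmv=\sup_{u\in\Pi}\mathcal U(u).
\]
Completing the square gives the familiar identity
\begin{equation}\label{square}
J(\eta,u)=\mathcal U(u)+\frac1{2\theta}\|\Lambda_T^\eta-Z^u\|^2,\qquad Z^u:=1-\theta(X_T^u-\E X_T^u).
\end{equation}
The next lemma shows that these quantities are well defined.

\begin{lemma}\label{lin}
Let $a\in\BMO$, let $b$ be bounded, let $\int_0^T|f|dt\in L^2$ and $g\in\mathcal H^2$. In this lemma $N$ depends only on $T$, $\|a\|_{\BMO}$ and $\|b\|_\infty$.

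(i) The equation $dY=(aY+f)dt+(Yb+g)'dW$ on $[\iota,T]$, with $Y_\iota\in L^2(\mathcal F_\iota)$ given, has a unique solution in $\mathcal S^2$, and
\[
\E_\iota\sup_{t\ge\iota}Y_t^2\le N\,\E_\iota\Big[Y_\iota^2+\Big(\int_\iota^T|f|dt\Big)^2+\int_\iota^T|g|^2dt\Big].
\]

(ii) The BSDE $dY=(aY+b'U+f)dt+U'dW$, with $Y_T\in L^2(\mathcal F_T)$ given, has a unique solution in $\mathcal S^2\times\mathcal H^2$, and
\[
\E_\iota\Big[\sup_{t\ge\iota}Y_t^2+\int_\iota^T|U|^2dt\Big]\le N\,\E_\iota\Big[Y_T^2+\Big(\int_\iota^T|f|dt\Big)^2\Big].
\]
Any solution with $\sup_\iota\E Y_\iota^2<\infty$ belongs to $\mathcal S^2\times\mathcal H^2$.
\end{lemma}

\begin{proof}
Consider an interval of length $h$. By \eqref{Fef}, the $L^2$ norms of $\int|aY|dt$, $\int|b'U|dt$ and $(\int|Yb|^2dt)^{1/2}$ are at most $N\sqrt h$ times the norm of $(Y,U)$ in $\mathcal S^2\times\mathcal H^2$. The Picard maps are therefore contractions for small $h$. Pasting gives existence, uniqueness and the unconditional estimates. For the conditional estimates, multiply the given value by $\one_E$, where $E\in\mathcal F_\iota$, and the coefficients by $\one_E\one_{(\iota,T]}$. For the last assertion, apply the estimate to the equation stopped along a localizing sequence.
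\end{proof}

Set $\lambda=D'(DD')^{-1}B$, so that $u'B=\lambda'D'u$. We shall use a perturbed state equation and its adjoint:
\begin{align}
dG&=(AG+\lambda'z)dt+(GC+z+\chi)'dW,\label{G}\\
dp&=-(Ap+C'\beta)dt+\beta'dW,\qquad w:=\beta+p\lambda.\label{p}
\end{align}
Equation \eqref{state} is \eqref{G} with $z=D'u$ and $\chi=0$. If $G,p\in\mathcal S^2$ and $z,\chi,\beta\in\mathcal H^2$, It\^o's formula gives
\begin{equation}\label{dual}
\E_\iota[p_TG_T]=p_\iota G_\iota+\E_\iota\int_\iota^T(w'z+\beta'\chi)dt .
\end{equation}
The positive process $\Xi=\exp(-\int(A-\lambda'C)dt)\,\mathcal E(-\int\lambda'dW)$ solves \eqref{p} with $w=0$. Lemma \ref{lin}(i), Jensen's inequality and \eqref{dual} yield
\begin{equation}\label{Xi}
\|\Xi_T/\Xi_\iota\|_\iota\le N,\qquad\E\,\Xi_T\ge1/N,\qquad\E[\Xi_TX_T^u]=x .
\end{equation}

\begin{lemma}\label{mv}
The MV problem has a unique optimal control $\hat u$. It is characterized by
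\begin{equation}\label{foc}
\E[Z^{\hat u}(X_T^u-X_T^{\hat u})]\le0\quad\text{for all }u\in\Pi .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Xi}, $|\E X_T^u|\le N(|x|+(\operatorname{Var}X_T^u)^{1/2})$. By Lemma \ref{lin}(ii), $\|u\|_{\mathcal H^2}\le N\|X_T^u\|$. Hence the continuous concave functional $\mathcal U$ tends to $-\infty$ as $\|u\|_{\mathcal H^2}\to\infty$, and it attains its maximum on $\Pi$. Its first-order condition is \eqref{foc}. Two optimal terminal states differ by a constant, which is zero by \eqref{Xi}. The controls then agree by Lemma \ref{lin}(ii).
\end{proof}

We write $\hat X=X^{\hat u}$, $c=\E\hat X_T+1/\theta$ and $Z=Z^{\hat u}=\theta(c-\hat X_T)$. From \eqref{square},
\begin{equation}\label{lower}
V-\Vmv\ge\frac1{2\theta}\|Z^-\|^2 .
\end{equation}

\section{Optimal pair for the robust control problem}\label{s3}

\subsection{BSDEs with unbounded coefficients}

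Let $\Gamma_\infty=\{u:\R_+u\subset\Gamma\}$ be the recession cone of $\Gamma$, so that $\Gamma+\Gamma_\infty=\Gamma$. Let $\Gamma_0=\Gamma_\infty\cap(-\Gamma_\infty)$ be the space of unconstrained directions, and let $\Gamma_c$ be the closed convex cone generated by $\Gamma$. Denote by $Q_t$ the orthogonal projection onto $D_t'\Gamma_0$.

The first BSDE splits the risk of a bond paying $1$ into a hedge $\zeta$ and a remainder $\psi$:
\begin{equation}\label{H}
dH=(AH+\lambda'\zeta)dt+(HC+\zeta+\psi)'dW,\qquad H_T=1,\qquad Q\zeta=\zeta,\quad Q\psi=0 .
\end{equation}

\begin{lemma}\label{bond}
Equation \eqref{H} has a unique solution with $H\in\mathcal S^2$ and $\zeta,\psi\in\mathcal H^2$. It satisfies $1/N\le H\le N$ and $\|\zeta\|_{\BMO}+\|\psi\|_{\BMO}\le N$.
\end{lemma}

\begin{proof}
With $U=HC+\zeta+\psi$, this is the BSDE of Lemma \ref{lin}(ii) for $a=A-\lambda'QC$ and $b=Q\lambda$. Only the lower bound remains. It follows from Jensen's inequality and the representation
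\[
H_t=\E_t\exp\Big(-\int_t^T\big(a+\tfrac12|b|^2\big)ds-\int_t^Tb'dW\Big).\qedhere
\]
\end{proof}

We define the \emph{hedging defect} by
\[
\varepsilon:=\|\psi\|_{\BMO}.
\]

The second BSDE is the Riccati equation associated with a closed convex cone $\Theta\subset\R^m$:
\begin{equation}\label{P}
\begin{cases}
dP=P\big[(|\xi|^2-2A-|C|^2-2C'\Delta)dt+\Delta'dW\big],\qquad P_T=1,\\
\xi=\Proj_{D'\Theta}(\lambda+C+\Delta).
\end{cases}
\end{equation}
For bounded coefficients it was solved by Hu and Zhou \cite{HZ}.

\begin{lemma}\label{ric}
Equation \eqref{P} has a unique solution with $\log P$ bounded. It satisfies $1/N\le P\le N$ and $\Delta\in\BMO$. If $G$ solves \eqref{G} on $[\iota,T]$ with $G_\iota\in L^2$, $\chi=0$, $z\in\mathcal H^2$ and $-z\in D'\Theta$, then
\begin{equation}\label{var}
P_\iota(G_\iota^+)^2\le\|G_T\|_\iota^2 .
\end{equation}
For $G_\iota=1$, the feedback $z=-G\xi$ belongs to $\mathcal H^2$ and gives equality.
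\end{lemma}

\begin{proof}
We use the following case of \cite[Proposition 3]{BH}. Let $f(t,\Delta)$ be continuous in $\Delta$, with $|f|\le a_t+\frac k2|\Delta|^2$ and $\E\exp(k\int_0^Ta\,dt)<\infty$. Then the BSDE with generator $f$ and terminal value zero has a solution $(y,\Delta)$ with $|y_t|\le k^{-1}\log\E_t\exp(k\int_t^Ta\,ds)$.

The equation for $y=\log P$ has this form with $a=N(1+|A|)$. So it has a solution with $|\log P|\le N$. The drift of $P^2$ is at least $P^2(\frac12|\Delta|^2-N(1+|A|))$, which gives $\Delta\in\BMO$.

The drift of $P(G^+)^2$ vanishes on $\{G\le0\}$. On $\{G>0\}$, with $v=-z/G\in D'\Theta$, it equals
\[
PG^2\big(|\xi|^2+|v|^2-2v'(\lambda+C+\Delta)\big)\ge0 .
\]
Since $G\in\mathcal S^2$, this proves \eqref{var}. Under the feedback, $G$ is positive and $PG^2$ is a positive local martingale. The last assertion of Lemma \ref{lin} gives $G\in\mathcal S^2$ and $z\in\mathcal H^2$. Thus $PG^2$ is a martingale and equality holds. This identifies every solution with bounded logarithm as the value of one control problem, which proves uniqueness.
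\end{proof}

Let $\underline P$ and $\overline P$ be the solutions for $\Theta=\Gamma_c$ and $\Theta=\Gamma_\infty$. By Lemma \ref{ric}, $\underline P\le\overline P$. When $\Gamma$ is a cone they coincide, and we write $P$. We call $K\ge1$ a \emph{dispersion constant with rate} $\alpha\in\BMO$ if, for some constant $\rho_0>0$,
\begin{equation}\label{K}
K^{-1}\rho_t\le\underline P_t\le\overline P_t\le K\rho_t,\qquad\rho_t=\rho_0\exp\Big(\int_0^t\alpha_sds\Big).
\end{equation}
This is no additional assumption, since \eqref{K} always holds with $\rho=1$ and $K=N$. A good choice of $\rho$ can make $K$ much smaller; see \eqref{Kport}.

\subsection{Optimal pair}

\begin{theorem}\label{main}
Let Assumption (A) hold, let $K$ be a dispersion constant with rate $\alpha$, and let $2<q<2K/(K-1)$, with no upper restriction if $K=1$. Let $\hat u$ be the MV optimal control.

(i) There is $\hat\eta\in\mathcal A$ such that, for all $(\eta,u)\in\mathcal A\times\Pi$,
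\[
J(\hat\eta,u)\le J(\hat\eta,\hat u)\le J(\eta,\hat u)+\frac N\theta\big[(1+\theta|x|)\varepsilon\big]^q .
\]
Moreover,
\begin{equation}\label{gap}
\Vmv\le V\le\inf_{\eta\in\mathcal A}\sup_{u\in\Pi}J(\eta,u)\le\Vmv+\frac N\theta\big[(1+\theta|x|)\varepsilon\big]^q .
\end{equation}
Here $N$ depends only on $T$, $\delta$, $\|A\|_{\BMO}$, the bounds of $B,C,D$, and on $K$, $\|\alpha\|_{\BMO}$ and $q$.

(ii) If $\varepsilon=0$, then $(\hat\eta,\hat u)$ is a saddle point. If in addition $\Gamma$ is a cone, then
\begin{gather*}
D'\hat u=c\zeta+(cH-\hat X)\xi,\qquad\hat\eta=2C+\Delta-\xi+\frac\zeta H,\\
c=\frac x{H_0}+\frac1{\theta P_0H_0^2},\qquad V=\frac x{H_0}+\frac1{2\theta}\Big(\frac1{P_0H_0^2}-1\Big).
\end{gather*}
\end{theorem}

\begin{proof}
Replacing $(x,u,\Gamma)$ by $(\theta x,\theta u,\theta\Gamma)$ reduces the problem to $\theta=1$ and changes neither $\varepsilon$ nor \eqref{K}. Put $\be=(1+|x|)\varepsilon$. By \eqref{square}, part (i) follows once we find a strictly positive $\hat\Lambda\in L^2(\mathcal F_T)$ of mean one such that
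\begin{equation}\label{goal}
\E[\hat\Lambda(X_T^u-\hat X_T)]\le0\quad\text{for all }u\in\Pi,\qquad\|\hat\Lambda-Z\|^2\le N\be^{\,q}.
\end{equation}

\textbf{Step 1. A priori bounds.} Define $u^0\in\Pi$ by $D'u^0=x\zeta/H_0$. By \eqref{H} and Lemma \ref{lin}(i), $X_T^{u^0}=x/H_0+R$ with $\|R\|\le N\be$. Let $\Lambda^\circ=\Xi_T/\E\,\Xi_T$. The variable $Z-\Lambda^\circ$ has mean zero, and $X_T^{u^0}-\hat X_T$ differs from $Z+R$ by a constant. So \eqref{foc} and \eqref{Xi} give $\E[(Z-\Lambda^\circ)(Z+R)]\le0$, and hence $\|Z-\Lambda^\circ\|\le\|\Lambda^\circ+R\|$. Using also $c\,\E\,\Xi_T=x+\E[\Xi_TZ]$ and $\varepsilon\le N$, we get
\begin{equation}\label{apriori}
\|Z\|\le N(1+\be),\qquad|c|\le N(1+|x|).
\end{equation}

The distance to the target, $G=cH-\hat X$, solves \eqref{G} with $z=c\zeta-D'\hat u$ and $\chi=c\psi$. We have
\[
G_T=Z,\qquad-z\in D'\Gamma,\qquad\|\chi\|_{\BMO}\le N\be .
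\]
Let $(p,\beta)$ solve \eqref{p} with $p_T=Z$. By \eqref{foc} and \eqref{dual}, $\E\int_0^Tw'D'(u-\hat u)dt\le0$ for all $u\in\Pi$. Therefore, almost everywhere, $w'D'(u-\hat u)\le0$ for all $u\in\Gamma$. Taking $u\in\hat u+\Gamma_\infty$, and then $u=0$, gives
\begin{equation}\label{signs}
w'v\le0\ \text{ for }v\in D'\Gamma_\infty,\qquad w'\zeta=0,\qquad w'z\le0 .
\end{equation}
If $\Gamma$ is a cone, then $-z\in D'\Gamma_\infty$, and so $w'z=0$.

Suppose $\be\le1$. Then $|p_0|+\|\beta\|_{\mathcal H^2}\le N$. Applying \eqref{dual} to $H$ and to $G$ gives
\[
1=\E Z\le p_0H_0+N\be,\qquad1\le\|Z\|^2\le p_0G_0+N\be .
\]
For small $\be$ the first inequality forces $p_0>0$, and the second then bounds $G_0$ from below. Thus there are $\varepsilon_0,\ell_0\in(0,1)$, depending on the same data as $N$, such that $G_0\ge2\ell_0$ whenever $\be\le\varepsilon_0$. We assume $\be\le\varepsilon_0$ in Steps 2--4.

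\textbf{Step 2. The pair $(G,p)$ stays in a sector.} Fix a stopping time $\iota$ and put $S=\|Z\|_\iota$. We claim that
\begin{equation}\label{three}
S^2\le p_\iota G_\iota+N\be S,\qquad p_\iota\le\overline P_\iota^{1/2}S,\qquad\underline P_\iota^{1/2}G_\iota^+\le S+N\be .
\end{equation}
The first inequality follows from \eqref{dual}, \eqref{signs} and $\E_\iota\int_\iota^T|\beta|^2dt\le NS^2$. For the second, let $\bar G$ be the feedback solution of Lemma \ref{ric} for $\Gamma_\infty$, with $\bar G_\iota=1$. Its control $\bar z$ satisfies $w'\bar z\ge0$ by \eqref{signs}, so $p_\iota\le\E_\iota[Z\bar G_T]\le S\overline P_\iota^{1/2}$. For the third, delete $\chi$ from the equation of $G$ after $\iota$. This changes $G_T$ by at most $N\be$ in the norm $\|\cdot\|_\iota$, and \eqref{var} applies with $\Theta=\Gamma_c$.

Consider the event $\{G_\iota>0,\ G_\iota\ge M_0\be\}$, where $M_0$ is a large constant. There $S>0$. The first two inequalities give $S\le\overline P_\iota^{1/2}G_\iota+N\be$. The first and third give $p_\iota G_\iota\ge(\underline P_\iota^{1/2}G_\iota-2N\be)^2$. So on this event
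\begin{equation}\label{sector}
0<\Big(1-\frac{N\be}{G_\iota}\Big)\underline P_\iota\le\frac{p_\iota}{G_\iota}\le\Big(1+\frac{N\be}{G_\iota}\Big)\overline P_\iota,\qquad\|Z\|_\iota\le NG_\iota .
\end{equation}
For $\ell\in(0,\ell_0]$ with $\ell\ge M_0\be$, define
\[
\tau=\inf\{t\in[0,T]:G_t\le\ell\},\qquad\inf\emptyset=\infty .
\]
By continuity, the bounds on $p/G$ hold on all of $[0,\tau\wedge T]$.

\textbf{Step 3. The hitting probability.} From now on, constants may also depend on $K$, $\|\alpha\|_{\BMO}$ and $q$. We show that there is a constant $M\ge M_0$ such that
\begin{equation}\label{hit}
\PP(\tau\le T)\le N\ell^{\,q-2}\qquad\text{for }\ell\in(0,\ell_0],\ \ell\ge M\be .
\end{equation}
Choose $s$ with $q-2<s<2/(K-1)$. Then $K_2:=1+2/s>K$. Fix $K_1\in(K,K_2)$. By \eqref{K} and \eqref{sector}, for large $M$ the process $(\rho G,p)$ stays in
\[
\mathcal C=\{(a,b)\in(0,\infty)^2:K_1^{-1}\le a/b\le K_1\}
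\]
up to time $\tau\wedge T$.

On $(0,\infty)^2$ consider the symmetric function
\[
F^0(a,b)=K_2(a\wedge b)^{-s}-(a\vee b)(a\wedge b)^{-s-1}.
\]
For $b<a$, the identity $sK_2=s+2$ gives
\[
F^0_{aa}=0,\qquad F^0_{bb}=(s+1)(s+2)(b-a)b^{-s-3}\le0,\qquad F^0_{ab}=(s+1)b^{-s-2}.
\]
On the diagonal both first derivatives equal $-a^{-s-1}$, and both pure second derivatives vanish. Hence $F^0$ is of class $C^2$. Put
\[
F=F^0-\tfrac14(K_2-K_1)(a^{-s}+b^{-s}).
\]
On $\mathcal C$ we have $a^{-s}/N\le F\le Na^{-s}$, and
\begin{equation}\label{Fprop}
|aF_a|+|bF_b|\le NF,\qquad\max(a^2F_{aa},\,b^2F_{bb})\le-F/N,\qquad0\le abF_{ab}\le NF .
\end{equation}

On $[0,\tau\wedge T]$ set $\tilde\chi=\chi/G$. The relative volatilities of $G$ and $p$ are
\[
\vartheta^G=C+z/G+\tilde\chi,\qquad\vartheta^p=w/p-\lambda .
\]
The inequality $w'z\le0$ implies
\[
(\vartheta^G)'\vartheta^p\le N(1+|\tilde\chi|)(1+|\vartheta^G|+|\vartheta^p|).
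\]
With $(a,b)=(\rho G,p)$, the drift of $F(a,b)$ is
\[
aF_a\Big(\alpha+A+\frac{\lambda'z}G\Big)-bF_b(A+C'\vartheta^p)+\frac{a^2F_{aa}}2|\vartheta^G|^2+\frac{b^2F_{bb}}2|\vartheta^p|^2+abF_{ab}(\vartheta^G)'\vartheta^p .
\]
By \eqref{Fprop} and Young's inequality, the two negative quadratic terms absorb all terms that are linear in $\vartheta^G$ and $\vartheta^p$. So the drift is at most $N_1F\cdot(1+|A|+|\alpha|+|\tilde\chi|^2)$, where $N_1$ does not depend on $M$. Consequently
\[
F(\rho_tG_t,p_t)\exp\Big(-N_1\int_0^t(1+|A|+|\alpha|+|\tilde\chi|^2)\,dt\Big),
\]
stopped at $\tau\wedge T$, is a positive supermartingale. Put
\[
I=(N_1+s)\int_0^{\tau\wedge T}(1+|A|+|\alpha|+|\tilde\chi|^2)dt .
\]
On $\{\tau\le T\}$ we have $\rho_\tau G_\tau\le\rho_0\ell\exp(\int_0^\tau|\alpha|dt)$. Therefore
\[
\E[e^{-I}\one_{\{\tau\le T\}}]\le N(\ell/G_0)^s\le N\ell^s .
\]
For any $\gamma\in(0,1)$, H\"older's inequality gives
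\begin{equation}\label{holder}
\PP(\tau\le T)\le\big(\E[e^{-I}\one_{\{\tau\le T\}}]\big)^\gamma\big(\E\,e^{\gamma I/(1-\gamma)}\big)^{1-\gamma}.
\end{equation}
Take $\gamma=(q-2)/s$. Since $\|\tilde\chi\one_{[0,\tau]}\|_{\BMO}\le N\be/\ell\le N/M$, the Cauchy--Schwarz inequality and \eqref{JN} bound the last factor once $M$ is large enough. This proves \eqref{hit}.

\textbf{Step 4. A positive density close to $Z$.} Let $\ell\in(0,\ell_0]$ with $\ell\ge M_0\be$. Define $\hat p_t=p_t$ for $t\le\tau$, and $\hat p_t=p_\tau\Xi_t/\Xi_\tau$ for $t>\tau$. Then $\hat p_T>0$, and $\hat p$ solves \eqref{p} with $w$ replaced by $w\one_{[0,\tau]}$. By \eqref{dual} and the pointwise inequality of Step 1,
\[
\E[\hat p_T(X_T^u-\hat X_T)]=\E\int_0^{\tau\wedge T}w'D'(u-\hat u)dt\le0\qquad(u\in\Pi).
\]
By \eqref{Xi} and \eqref{sector}, $\|\hat p_T-Z\|^2\le N\ell^2\,\PP(\tau\le T)$. After decreasing $\ell_0$ we thus have $|\E\hat p_T-1|\le\|\hat p_T-Z\|\le1/2$. The density $\hat\Lambda=\hat p_T/\E\hat p_T$ satisfies the first condition of \eqref{goal}, and
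\begin{equation}\label{cost}
2(V-\Vmv)\le\|\hat\Lambda-Z\|^2\le N\ell^2\,\PP(\tau\le T).
\end{equation}

\textbf{Step 5. Conclusion.} Put $\varepsilon_1=\min(\varepsilon_0,\ell_0/M)$. If $0<\be\le\varepsilon_1$, take $\ell=M\be$; then \eqref{hit} and \eqref{cost} give \eqref{goal}. If $\be>\varepsilon_1$, take $\hat\Lambda=\Lambda^\circ$; then \eqref{goal} follows from \eqref{Xi} and \eqref{apriori}. If $\be=0$, let $\ell\downarrow0$ in \eqref{hit}. This shows that $G>0$ on $[0,T]$, so we may take $\hat\Lambda=Z$. Part (i) and the first assertion of (ii) are proved.

Finally, let $\varepsilon=0$ and let $\Gamma$ be a cone. Then \eqref{sector} gives $p=PG$. Comparing volatilities, we find
\[
\lambda+C+\Delta=-z/G+w/p .
\]
By \eqref{signs}, this is an orthogonal decomposition into an element of $D'\Gamma$ and an element of its polar cone. Hence $-z/G=\xi$, which is the formula for $\hat u$. By \eqref{dual}, $\E_tZ=p_tH_t=P_tG_tH_t$, and the relative volatility of this process is the stated $\hat\eta$. At $t=0$ we obtain $G_0=1/(P_0H_0)$, which determines $c$. Also $\|Z\|^2=p_0G_0=1/(P_0H_0^2)$. The value is $V=\Vmv=c-1-\frac12(\|Z\|^2-1)$, as claimed.
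\end{proof}

\begin{remark}
If $m=n$ and $\Gamma=\R^n$, then $Q=I_n$ and $\varepsilon=0$. With $h=1/H$ and $Y=1/(PH^2)$, part (ii) gives the optimal pair and the value in \cite[Theorems 3.3 and 4.1]{CHL}. If $A$ is deterministic and $C=0$, then $\zeta=\psi=0$ for every $\Gamma$. For a cone, part (ii) then gives the solution in \cite{HSX}.
\end{remark}

\section{Connection with the mean-variance control problem}\label{s4}

The exact conclusions of \cite{CHL} hold for all initial states precisely when the defect vanishes.

\begin{theorem}\label{equiv}
Let Assumption (A) hold and fix $\theta>0$. The following are equivalent:

(a) $\varepsilon=0$;

(b) for every $x\in\R$, $J$ has a saddle point in $\mathcal A\times\Pi$;

(c) for every $x\in\R$, $V=\Vmv$.
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (a) implies (b).

Let $(\eta,u)$ be a saddle point. By \eqref{square}, $\Lambda=\Lambda_T^\eta$ is closest to $Z^u$ among strictly positive densities. We may perturb $\Lambda$ by small multiples of any bounded variable of mean zero that vanishes outside $\{\Lambda>1/k\}$. So $\Lambda-Z^u$ is constant on each of these sets. Having mean zero, it vanishes. Thus $V=J(\eta,u)=\mathcal U(u)\le\Vmv$, and (b) implies (c).

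Assume (c), with $\theta=1$. By \eqref{lower}, $Z\ge0$, so $\E|Z|=1$ for every $x$. By \eqref{apriori} and Lemma \ref{lin}(ii), both $c/|x|$ and $\|\hat u\|_{\mathcal H^2}/|x|$ are bounded for $|x|\ge1$. Along suitable sequences $x\to\pm\infty$, we therefore have $c/|x|\to c^\pm$, and $\hat u/|x|\to u^\pm$ weakly in $\mathcal H^2$.

For $|x|\ge k$ the process $\hat u/|x|$ takes values in the closed convex set $\Gamma/k$. Hence $u^\pm$ takes values in $\bigcap_k\Gamma/k=\Gamma_\infty$. Since $Z/|x|\to0$ in $L^1$, the state $X^\pm$ with initial value $\pm1$ and control $u^\pm$ ends at the constant $c^\pm$. By \eqref{Xi}, $c^\pm=\pm1/\E\,\Xi_T$. So $X^++X^-$ ends at zero, and Lemma \ref{lin}(ii) gives $u^++u^-=0$. It follows that $u^+\in\Gamma_0$. Then $(X^+/c^+,D'u^+/c^+,0)$ solves \eqref{H}, and uniqueness gives $\psi=0$.
\end{proof}

When $\Gamma$ is a linear space, the control $\hat u$ and the value $\Vmv$ in Theorem \ref{main} are explicit for every $\varepsilon$. For markets with bounded coefficients, formulas of this type are due to Lim \cite{Lim}. We check them under Assumption (A).

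Let $\bar G$ be the feedback solution of Lemma \ref{ric} with $\bar G_0=1$, and put $k_t=\E_t[\bar G_T]/\bar G_t$. Then $0<k\le P^{1/2}$, and martingale representation gives a process $\phi$ with
\[
dk=-\big[(A-\lambda'\xi)k+(C-\xi)'\phi\big]dt+\phi'dW,\qquad k_T=1 .
\]

\begin{proposition}
Let Assumption (A) hold with $\Gamma$ a linear space, and put $j=\E\int_0^TP^{-1}|Q(k\lambda+\phi)|^2dt$. Then $j$ is finite, $j\ne1$, and
\begin{gather*}
D'\hat u=\frac cP\,Q(k\lambda+\phi)-\hat X\xi,\qquad c=\frac{1+\theta k_0x}{\theta(1-j)},\\
\Vmv=\frac{(1+\theta k_0x)^2}{2\theta(1-j)}-\frac1{2\theta}-\frac\theta2P_0x^2 .
\end{gather*}
\end{proposition}

\begin{proof}
Let $p$ solve \eqref{p} with $p_T=c-\hat X_T$. As in \eqref{signs}, $Qw=0$. So \eqref{dual} gives $p_t=ck_t-\E_t[\hat X_T\bar G_T]/\bar G_t$. By its minimality in \eqref{var}, $\bar G_T/\bar G_t$ is conditionally orthogonal to every terminal state attainable from zero at time $t$. One such state is $\hat X_T-\hat X_t\bar G_T/\bar G_t$. Hence $p=ck-P\hat X$, and
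\[
\beta=c\phi-P\hat X(C+\Delta)-PD'\hat u .
\]
The equation $Qw=0$ now gives the formula for $\hat u$.

The drift of $k\hat X$ is $cP^{-1}|Q(k\lambda+\phi)|^2$, which has a constant sign. Localization gives $c-1/\theta=\E\hat X_T=k_0x+cj$, where the last term is zero if $c=0$. The case $x=0$ shows that $j$ is finite and $j\ne1$, and the formula for $c$ follows. Finally, $\|c-\hat X_T\|^2=c/\theta-p_0x$ by \eqref{dual}. Inserting this in $\Vmv=c-\frac1{2\theta}-\frac\theta2\|c-\hat X_T\|^2$ gives the value.
\end{proof}

\section{Some applications}\label{s5}

\subsection{Application to MMV and MV portfolio selection}

Consider a bank account with rate $r$ and $m\le n$ stocks with excess return $\mu$ and volatility $\sigma$. If $u$ is the vector of amounts held in the stocks, the wealth satisfies
\[
dX=(rX+u'\mu)dt+u'\sigma\,dW,\qquad X_0=x .
\]

\noindent\textbf{Assumption (B).} The processes $\mu,\sigma$ are bounded, $\sigma\sigma'\ge\delta I_m$, and $\Gamma$ is a closed convex cone. The rate is $r=\bar r+\nu\tilde r$, where $\bar r$ is bounded and deterministic, $\tilde r\in\BMO$, and $\nu\in[0,1]$ is a parameter.
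\medskip

Fix $x$ and $\theta$, and let $\mathcal G(\nu)=V-\Vmv$. Constants in this section may depend on all fixed data, but not on $\nu$. Define the total mean-variance tradeoff $\Sigma$ and its oscillation $\kappa$ by
\[
\bar\xi=\Proj_{\sigma'\Gamma}\lambda,\qquad\Sigma=\int_0^T|\bar\xi_t|^2dt,\qquad\kappa=\operatorname{ess\,sup}\Sigma-\operatorname{ess\,inf}\Sigma .
\]

\begin{theorem}\label{port}
Let Assumption (B) hold and let $\nu\downarrow0$.

(i) If $\kappa>0$, then $\mathcal G(\nu)=O(\nu^q)$ for every $q<2/(1-e^{-\kappa/2})$.

(ii) If $\Sigma$ is a positive constant, then
\[
\mathcal G(\nu)\le\exp\Big(-(1+o(1))\frac{\log^2\nu}{2\Sigma}\Big).
\]
\end{theorem}

\begin{proof}
We indicate the dependence on $\nu$ by a superscript. The process $H^0$ is deterministic, and $H^\nu-H^0$ solves a linear BSDE with terminal value zero and source $\nu\tilde rH^0$. So Lemma \ref{lin}(ii) gives $\varepsilon\le N\nu$.

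Next, take the control that gives equality in \eqref{var} for one of the parameters $0,\nu$, and use it for the other. By Lemma \ref{lin}(i) and \eqref{Fef}, the terminal state changes by at most $N\nu$ in the norm $\|\cdot\|_\iota$. Hence $|P^\nu-P^0|\le N\nu$.

The process $y_t=\log P_t^0-2\int_t^T\bar r\,ds-\int_0^t|\bar\xi|^2ds$ satisfies
\[
dy=\big(|\xi^0|^2-|\bar\xi|^2-\tfrac12|\Delta^0|^2\big)dt+(\Delta^0)'dW,\qquad y_T=-\Sigma .
\]
Its drift is bounded in absolute value by $N|\Delta^0|(1+|\Delta^0|)$, so it equals $\varphi'\Delta^0$ for some $\varphi\in\BMO$. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Ka}. By Girsanov's theorem, $y$ is a bounded martingale under an equivalent measure. It therefore lies between the essential bounds of $-\Sigma$. With $\alpha=|\bar\xi|^2-2\bar r$ and a suitable $\rho_0$, we obtain
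\begin{equation}\label{Kport}
|\log(P^\nu/\rho)|\le\kappa/2+N\nu .
\end{equation}
Thus every $K>e^{\kappa/2}$ is a dispersion constant for small $\nu$, and Theorem \ref{main} gives (i).

For (ii), take $\theta=1$ and use the notation of the proof of Theorem \ref{main}. Fix $\gamma\in(0,1)$ and let $\ell=\nu^\gamma$. For small $\nu$, Steps 2 and 4 apply. We work on $[0,\tau\wedge T]$.

By \eqref{sector} and \eqref{Kport}, the process $Y=\log(p/(\rho G))$ satisfies $|Y|\le N\nu^{1-\gamma}$. Its volatility is $\vartheta=\vartheta^p-\vartheta^G$, and $\vartheta\one_{[0,\tau]}\in\mathcal H^2$ because $G,p\ge\ell/N$. Since $\lambda+\vartheta+\tilde\chi=-z/G+w/p$, the relations \eqref{signs} give $-z/G=\Proj_{\sigma'\Gamma}(\lambda+\vartheta+\tilde\chi)$. Projections are $1$-Lipschitz, so
\begin{equation}\label{vol}
|\vartheta^G+\bar\xi|\le|\vartheta|+2|\tilde\chi| .
\end{equation}
In particular, the drift of $Y$ is bounded in absolute value by $N(1+|\tilde r|+|\vartheta|^2+|\tilde\chi|^2)$. It\^o's formula for $Y^2$ gives
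\[
\E_\iota\int_\iota^T|\vartheta|^2\one_{[0,\tau]}dt\le N\nu^{1-\gamma}\Big(1+\E_\iota\int_\iota^T|\vartheta|^2\one_{[0,\tau]}dt\Big).
\]
For small $\nu$, the process $\omega=(|\vartheta|+|\tilde\chi|+\nu|\tilde r|)\one_{[0,\tau]}$ therefore satisfies $\|\omega\|_{\BMO}^2\le N\nu^{1-\gamma}$.

Let $s\ge1$. By \eqref{vol}, $|\vartheta^G|^2\le(1+1/s)|\bar\xi|^2+4(1+s)\omega^2$. So the relative drift of $G^{-s}$ is
\[
-s\Big(r+\frac{\lambda'z}G\Big)+\frac{s(s+1)}2|\vartheta^G|^2\le\frac{s^2}2|\bar\xi|^2+Ns+Ns^3\omega^2,
\]
with $N$ independent of $s$. With $I=Ns^3\int_0^T\omega^2dt$, the supermartingale inequality gives
\[
\E[e^{-I}\one_{\{\tau\le T\}}]\le\ell^s\exp(s^2\Sigma/2+Ns).
\]
Choose $s=\log(1/\ell)/\Sigma$. Then $s^3\nu^{1-\gamma}\to0$, so $\E\,e^{\gamma I/(1-\gamma)}\le2$ for small $\nu$, by \eqref{JN}. Now \eqref{holder} and \eqref{cost} yield
\[
\log\mathcal G(\nu)\le-\frac{\gamma^3\log^2\nu}{2\Sigma}+N\log(1/\nu).
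\]
Letting $\gamma\uparrow1$ proves (ii).
\end{proof}

\subsection{Sharpness of the bounds}

\begin{theorem}\label{sharp}
Let $T=4$, $n=2$, $m=1$, $\Gamma=\R$, $\sigma=(1,0)$, $\bar r=0$, $x\ge0$ and $\theta>0$.

(i) For every $\kappa>0$ there are bounded $\mu,\tilde r$ such that $\Sigma$ has oscillation $\kappa$ and
\[
\lim_{\nu\downarrow0}\nu^{-2/(1-e^{-\kappa/2})}\,\mathcal G(\nu)=\infty .
\]

(ii) For every $K>1$, the bound \eqref{gap}, with $N$ depending only on the quantities listed in Theorem \ref{main}, is false for $q\ge2K/(K-1)$.

(iii) For every constant $\Sigma>0$ there are a bounded deterministic $\mu$ with total tradeoff $\Sigma$ and a bounded $\tilde r$ such that $\log\mathcal G(\nu)\sim-\log^2\nu/(2\Sigma)$.
\end{theorem}

\begin{proof}
In all the examples, $\mu=0$ on $(2,4]$ and $\tilde r=\varsigma\one_{(3,4]}$, where $\varsigma=\operatorname{sign}(W_3^2-W_2^2)$. On $[0,2]$ the rate is zero, $\Xi=\mathcal E(-\int\mu\,dW^1)$, and
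\[
\bar g=\mathcal E\Big(-\int\mu(\mu\,dt+dW^1)\Big)
\]
is a wealth process with $\bar g_2=e^{-\Sigma}\Xi_2$.

\textbf{Step 1. Reduction to a lower tail.} Suppose that $g$ is a positive wealth process on $[0,2]$, with control in $\mathcal H^2$, such that
\begin{equation}\label{price}
\E[g_2X_2^u]=x\,\E g_2\quad\text{for all }u\in\Pi .
\end{equation}
We show that, for some $c_1>0$ and all small $\nu$,
\begin{equation}\label{tail}
\mathcal G(\nu)\ge c_1\nu^2\,\PP(g_2\le c_1\nu).
\end{equation}
Let $R=e^{\nu\varsigma}$, $m_1=\E R=\cosh\nu$ and $m_2=\E R^2=\cosh2\nu$. Determine constants $c,y$ from
\[
cm_1/m_2-yg_0=x,\qquad c(1-m_1^2/m_2)+m_1y\,\E g_2=1/\theta .
\]
At $\nu=0$ this linear system is nonsingular and its solution is positive. So $c$ and $y$ have positive limits as $\nu\downarrow0$.

Consider the strategy with wealth $X_t=cm_1/m_2-yg_t$ on $[0,2]$ that holds no stock after time $2$. The variable $Z=\theta(c-RX_2)$ has mean one, and $\E_2[ZR]=\theta m_2yg_2$. For any $u\in\Pi$,
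\[
X_4^u=R\Big(X_2^u+\int_2^4e^{-\int_2^tr\,ds}u_t\,dW_t^1\Big).
\]
The variable $ZR$ is affine in $\varsigma$, with coefficients in $L^2(\mathcal F_2)$, and $\varsigma$ is a stochastic integral with respect to $W^2$ over $(2,3]$. So $ZR$ is orthogonal to the integral in the last display. By \eqref{price}, $\E[ZX_4^u]$ does not depend on $u$. Lemma \ref{mv} shows that our strategy is MV optimal.

On $\{\varsigma=1\}$ we have $Z/\theta=-c(\nu+O(\nu^2))+e^\nu yg_2$. Since $\varsigma$ is independent of $g_2$, \eqref{lower} gives \eqref{tail}.

For $\mu=\sqrt\Sigma\,\one_{(1,2]}$ we may take $g=\bar g$. Then $\log g_2$ is Gaussian with variance $\Sigma$. Together with Theorem \ref{port}(ii), the bound \eqref{tail} proves (iii).

\textbf{Step 2. A staircase.} Let $K=e^{\kappa/2}$. On $[0,1]$ set $\mu=1$ and $\widetilde W_t=W_t^1+2t$. Let $\widetilde\PP$ be the equivalent measure under which $(\widetilde W,W^2)$ is a Brownian motion on $[0,1]$. For $k\ge k_0$, with $k_0$ large, define
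\[
h_k=k^{-1/2}(\log k)^{-3/4},\qquad\pi_k=\frac{h_k}{K-1+h_k},\qquad\pi_k^*=\frac{h_k}{(K-1)(1-h_k)} .
\]
Put $l_{k_0}=1$ and $l_{k+1}=(1-h_k)l_k$. Since $\sum h_k^2<\infty$, we can place consecutive intervals $I_{k_0},I_{k_0}^*,I_{k_0+1},I_{k_0+1}^*,\dots$ in $[0,1]$, with $|I_k|=|I_k^*|=h_k^2$.

Let $\Phi$ be the standard normal distribution function, and define $s_k$ by $\Phi(-s_k)=\pi_k$. Let $E_k$ be the event that the increment of $\widetilde W$ over $I_k$ is less than $-s_kh_k$. Let $E_k^*$ be an event of probability $\pi_k^*$ determined by the increment of $W^2$ over $I_k^*$.

A point in the plane starts at $(1,1)$. From $(l_k,l_k)$ it moves as follows.
\begin{itemize}
\item If $E_k$ occurs, it moves to $(Kl_k,l_k)$ and stops. Otherwise it moves to $(l_{k+1},l_k)$.
\item From $(l_{k+1},l_k)$, if $E_k^*$ occurs, it moves to $(l_{k+1},Kl_{k+1})$ and stops. Otherwise it moves to $(l_{k+1},l_{k+1})$.
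\end{itemize}
By the choice of $\pi_k$ and $\pi_k^*$, every move has conditional mean zero under $\widetilde\PP$. Since $\sum\pi_k^*=\infty$, the point stops almost surely. Its final position $(a,b)\in(0,K]^2$ satisfies $a=Kb$ or $b=Ka$. The martingale $a_t=\widetilde\E_ta$ is an integral with respect to $\widetilde W$ alone, and $b_t=\widetilde\E_tb$ is an integral with respect to $W^2$ alone. We keep both constant on $[1,2]$.

Set $\mu=\sqrt\kappa\,\one_{\{a=Kb\}}$ on $(1,2]$. Then $\Sigma$ takes the values $1$ and $1+\kappa$, each with positive probability, and in both cases $ae^{-\Sigma}=b/(eK)$. Define $g_t=a_t\bar g_t$. If $da_t=\varphi_t\,d\widetilde W_t$, then on $[0,1]$
\[
dg_t=\bar g_t(\varphi_t-a_t)(dt+dW_t^1).
\]
So $g$ is a positive wealth process on $[0,2]$. Its control is in $\mathcal H^2$ by the last assertion of Lemma \ref{lin}. Moreover, $g_2=b\,\Xi_2/(eK)$, and both $b_t\Xi_t$ and $b_t\Xi_tX_t^u$ are $\PP$-martingales on $[0,2]$. Hence \eqref{price} holds.

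\textbf{Step 3. The lower tail of $g_2$.} We have $s_k\sim\sqrt{\log k}$. So $s_kh_k\to0$ and $\sum s_kh_k^2=\infty$. Under $\PP$, for $k_0$ large,
\[
\PP(E_k)=\Phi(-s_k-2h_k)\le\pi_ke^{-2s_kh_k}\le\frac{h_k(1-s_kh_k)}{K-1}.
\]
Let $S_j$ be the event that none of the $E_k,E_k^*$ with $k<j$ occurs. By independence and $\sum h_k^2<\infty$,
\[
\log\PP(S_j)\ge-\frac2{K-1}\sum_{k<j}h_k+\frac1{K-1}\sum_{k<j}s_kh_k^2-N .
\]
Since $\log l_j\le-\sum_{k<j}h_k$, it follows that $l_j^{-2/(K-1)}\PP(S_j)\to\infty$.

On $S_j$ we have $a\le Kl_j$. Conditionally on $S_j$, the increments of $W^1$ over the intervals $I_k$, $k<j$, remain independent and become stochastically larger. The remaining part of $W_1^1$ is unaffected. So $\PP(W_1^1\ge0\,|\,S_j)\ge1/2$, and on this event $\bar g_1=\exp(-W_1^1-3/2)\le1$. Also $\PP(\bar g_2\le\bar g_1\,|\,\mathcal F_1)\ge1/2$. Therefore $\PP(g_2\le Kl_j)\ge\PP(S_j)/4$. As $l_j\to0$ and $l_{j+1}/l_j\to1$, we conclude that
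\[
\lim_{t\downarrow0}t^{-2/(K-1)}\,\PP(g_2\le t)=\infty .
\]
Now \eqref{tail} proves (i), because
\[
2+\frac2{K-1}=\frac{2K}{K-1}=\frac2{1-e^{-\kappa/2}} .
\]

\textbf{Step 4. The dispersion constant.} For (ii) we check that $K$ itself satisfies \eqref{K}, with a rate that does not depend on $\nu$. Trading after time $2$ can only increase the conditional second moment of terminal wealth. Lemma \ref{ric} therefore gives $P^\nu=m_2P^0$ on $[0,2]$.

On $[0,1]$, the proof of \eqref{Kport} gives $-1-\kappa\le\log P_t^0-t\le-1$. On $(1,2]$ we have $P_t^0=e^{-\mu_t^2(2-t)}$. On $[2,4]$ we have $P^0=1$, and so $|\log P^\nu|\le N\nu$. Thus \eqref{K} holds for small $\nu$ with
\[
\rho_t=\begin{cases}m_2e^{t-1}/K,&0\le t\le1,\\ m_2K^{t-2},&1\le t\le2,\\ m_2,&2\le t\le4.\end{cases}
\]
All quantities on which the constant in \eqref{gap} may depend are bounded uniformly in $\nu$, and $\varepsilon\le N\nu$. If \eqref{gap} held for some $q\ge2K/(K-1)$, we would get $\mathcal G(\nu)=O(\nu^q)$. This contradicts (i).
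\end{proof}

\end{document}
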